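# A Short Elementary Proof of the Minimal Score Design Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabra, Karzand, Lechner, Srebro and Wang ask how few linear scores can summarize a set of performance metrics, if improving every score must improve every metric. For each of three design restrictions they give a matrix rank that always suffices, and that is necessary when the set of metrics has non-empty relative interior. We give a short proof of this theorem from linear algebra alone. Its one substantial step shows that a minimal collection of scores controlling a given metric is linearly independent. This step replaces dual cones, closedness of finitely generated cones, and separating hyperplanes. It also yields short derivations of formulas and algorithms for the three ranks.

## 1 Introduction

A rating agency records many performance metrics for each hospital but publishes only a few scores. Hospitals respond to what is published, so a badly chosen score can reward a change that harms some metric. The agency would like to rule this out with as few scores as possible.

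Kabra et al. [1] solved this *minimal design problem* for linear scores, assuming that the feasible metric values have non-empty relative interior. The easy half of their theorem says that scores are safe when every metric is a nonnegative combination of them, up to a constant. The hard half says that safe scores must have this form, and they deduce it from cone duality. We prove it directly, by treating one metric at a time and discarding the scores that this metric does not need.

### 1.1 Scores, objectives and restrictions

We use the model of [1]. The feasible metric values form a non-empty set $\mathcal F\subseteq\mathbb R^d$. A score function of dimensionality $k$ is a map $S(f)=Af$ with $A\in\mathbb R^{k\times d}$. Vectors are compared coordinatewise.

**Design objectives.**

1. **Improvement.** For all $f,f'\in\mathcal F$, $S(f')\ge S(f)$ implies $f'\ge f$.
2. **Optimality.** If $f\in\mathcal F$ and $S(f)$ is maximal in $S(\mathcal F)$, then $f$ is maximal in $\mathcal F$.

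**Design restrictions.**

1. **Coordinate selection (Res-CS).** Every row of $A$ is a standard basis vector.
2. **Linear and monotone (Res-LM).** For all $f,f'\in\mathcal F$, $f'\ge f$ implies $S(f')\ge S(f)$.
3. **Linear (Res-L).** The matrix $A$ is arbitrary.

### 1.2 Our contributions

The results in Table 1 are due to [1]. Our contribution lies in the proofs.

1. We prove the main theorem of [1] (Theorems 2 and 7 there) for all three restrictions, under the original hypotheses. We quote no result from convex analysis or linear programming. The only auxiliary statement is Lemma 4, which we prove in full.

2. We use the same lemma to compute the three ranks. This avoids the iterative cone decomposition, the theory of extreme rays, and the enclosing-simplex theorem used in [1]. Under Res-L, one linear program and one explicit matrix suffice.

| Restriction | Improvement (§2) | Optimality (§3) | Both (§3) |
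|---|---|---|---|
| Res-CS | $\mathsf{CSR}(Z)^\dagger$ | $r$ | $\mathsf{CSR}(Z)^\dagger$ |
| Res-LM | $\mathsf{CGR}(Z)^\dagger$ | $1$ | $\mathsf{CGR}(Z)^\dagger$ |
| Res-L | $\mathsf{CR}(Z)^\dagger$ | $1$ | $\mathsf{CGR}(Z)$ |

*Table 1: Dimensionalities that suffice for every $\mathcal F$. Entries marked $\dagger$ are also necessary when $\mathcal F$ has non-empty relative interior. Section 1.4 and Definition 1 explain the symbols.*

### 1.3 Related work

The proof in [1] restates improvement as an inclusion of dual cones and transfers the inclusion to coordinates on the affine hull (Lemmas C.1 and D.1 there). It then reverses the inclusion using $\mathcal K^{**}=\mathcal K$ (Lemma C.3). This last step is quoted, and it carries the difficulty: it rests on the closedness of finitely generated cones and on the separation theorem. Karzand [2] extends the characterization to polyhedral comparison orders, and also takes cone duality as background. We keep the change of coordinates and the rescaling at an interior point from [1]. Our simplification is to the complete argument, including the quoted step.

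The statement of Lemma 4 is classical. It is Farkas' lemma [3] with Carathéodory's refinement, and it has many proofs. Kager [4] gives a short one through closedness and a nearest point, using compactness twice. Bartl [5] gives an algebraic induction that passes to a transformed system of inequalities.

The proofs closest to ours use minimally infeasible systems, an idea that goes back at least to Carver [6]. In particular, Conforti, Di Summa and Zambelli [7] convert the inequalities of such a system into equations by induction; see also von Stengel [8]. We also start from a minimal system, but finish by taking the absolute value of one null vector. This device is adapted from Radon's proof of Helly's theorem [9], which picks a witness for each omitted constraint and splits a dependence among the witnesses by sign. We have not seen Farkas' lemma proved in this form, but its literature is large and we make no claim of priority.

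Section 4 draws on Davis [10] for positive spanning sets, and on Wets and Witzgall [11] for frames and lineality spaces. The procedure that we use under Res-LM is that of Mayer and von der Warth [12], for which we give a short correctness proof.

### 1.4 Notation

Let $\mathcal L$ be the linear subspace parallel to the affine hull of $\mathcal F$, and let $r=\dim\mathcal L$. If $r=0$, then $\mathcal F$ is a point, the ranks below are zero, and every score meets both objectives. We therefore take $r\ge1$.

The columns of $Z\in\mathbb R^{d\times r}$ are a basis of $\mathcal L$. The basis is orthonormal in [1], but any basis will do. We write $\mathcal K_V$ for the set of nonnegative combinations of the rows of $V$, and say that these rows *generate* $\mathcal K_V$. The empty set generates $\{0\}$. Thus $\mathcal K_Z\subseteq\mathcal K_V$ means that $Z=BV$ for some entrywise nonnegative $B$. Finally, $|x|$ is the entrywise absolute value of $x$, and $\mathbf 1$ is the all-ones column.

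### 1.5 Organization

Section 2 contains the entire proof of the main theorem. Section 3 covers the other entries of Table 1. Section 4 computes the ranks, with proofs in Appendix A.

## 2 Minimal design for the improvement objective

Every difference of points of $\mathcal F$ has the form $Zc$ with $c\in\mathbb R^r$. Writing $V=AZ$, we have

$$
f'-f=Zc\quad\Longrightarrow\quad S(f')-S(f)=Vc. \tag{1}
$$

So the rows of $Z$ represent the metrics, and the rows of $V$ represent the scores.

**Definition 1** ([1]). Each of the following ranks is the least number of rows of a matrix $V$ with $r$ columns that meets the stated condition.

| Restriction | Rank | Condition on $V$ |
|---|---|---|
| Res-CS | ConeSubsetRank, $\mathsf{CSR}(Z)$ | $\mathcal K_Z=\mathcal K_V$, and each row of $V$ is a row of $Z$ |
| Res-LM | ConeGeneratingRank, $\mathsf{CGR}(Z)$ | $\mathcal K_Z=\mathcal K_V$ |
| Res-L | ConeRank, $\mathsf{CR}(Z)$ | $\mathcal K_Z\subseteq\mathcal K_V$ |

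### 2.1 The ranks are sufficient

The design of [1] takes a matrix $V$ attaining the appropriate rank and solves $AZ=V$. A solution exists because $Z$ has independent columns. Under Res-CS, we take the solution that selects the rows of $V$ from $Z$.

**Theorem 2** ([1, Theorem 2]). *For every $\mathcal F$ and each restriction, this design obeys the restriction and satisfies improvement. Every dimensionality at least the corresponding rank is achievable.*

*Proof.* In all three cases $Z=BV$ with $B\ge0$. By (1),

$$f'-f=B\,\bigl(S(f')-S(f)\bigr)\qquad\text{for all } f,f'\in\mathcal F,$$

which gives improvement. Under Res-LM we also have $V=B'Z$ with $B'\ge0$. Then $S(f')-S(f)=B'(f'-f)$, so $S$ is monotone. Res-CS holds by construction. To reach a larger dimensionality, append copies of the first metric. ∎

### 2.2 The ranks are necessary

**Theorem 3** ([1, Theorem 7]). *Suppose that $\mathcal F$ has non-empty interior relative to its affine hull. If $S$ obeys one of the three restrictions and satisfies improvement, then its dimensionality is at least the corresponding rank.*

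We need to write each metric as a nonnegative combination of the scores. This is easy when the scores are linearly independent: raise one score, hold the others fixed, and read off its coefficient. The next proof shows that the scores become independent once the unneeded ones are removed.

**Lemma 4.** *Let $V$ be a matrix with $r$ columns and $z$ a row vector such that*

$$Vc\ge0\ \Longrightarrow\ zc\ge0\qquad\text{for all }c\in\mathbb R^r. \tag{2}$$

*Then $z$ is a nonnegative combination of linearly independent rows of $V$.*

*Proof.* Delete rows of $V$ for as long as (2) stays true. If none remain, then $z=0$. Otherwise, each remaining row $v_i$ has a *witness* $c_i$ showing that it cannot be deleted:

$$zc_i<0,\qquad v_jc_i\ge0\quad\text{for all }j\ne i.$$

Let $C$ have the witnesses as columns. The square matrix $M=VC$ is nonnegative off its diagonal.

We claim that $M$ is invertible. Suppose $Mx=0$. For each $j$, one of the nonnegative vectors $|x|\pm x$ has $j$th entry zero. For that choice of sign,

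$$(M|x|)_j=\bigl(M(|x|\pm x)\bigr)_j\ge0 .$$

Thus $VC|x|\ge0$, and (2) gives $\sum_i|x_i|\,zc_i\ge0$. Every $zc_i$ is negative, so $x=0$.

Hence $R=CM^{-1}$ satisfies $VR=I$, and the rows of $V$ are independent. Applying (2) to the columns of $R$ gives $zR\ge0$. Since $V(I-RV)=0$, applying (2) to the columns of $\pm(I-RV)$ gives $z=(zR)V$. ∎

*Proof of Theorem 3.* Let $S(f)=Af$ and $V=AZ$, and fix a relative interior point $f$ of $\mathcal F$. For every $c\in\mathbb R^r$, the point $f'=f+\varepsilon Zc$ lies in $\mathcal F$ for some $\varepsilon>0$. By (1), improvement for this pair says that $Vc\ge0$ implies $Zc\ge0$. Lemma 4, applied to each row of $Z$, gives $\mathcal K_Z\subseteq\mathcal K_V$.

Under Res-LM, monotonicity for the same pairs says that $Zc\ge0$ implies $Vc\ge0$, so the lemma also gives $\mathcal K_V\subseteq\mathcal K_Z$. Under Res-CS, the rows of $V$ are rows of $Z$, so this inclusion is automatic. In each case $V$ meets the condition in Definition 1, and it has one row per score. ∎

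This completes the proof of the main theorem.

**Example 5** (Deletion must be done one metric at a time). Take the set $\mathcal F=\{f\in\mathbb R^4: f_1+f_3=f_2+f_4\}$ of [1, Example 5], with $S(f)=f$. Any one coordinate can fall while the other three do not, so improvement needs all four scores. These scores are dependent on $\mathcal L$, since $r=3$. Independence appears only after we fix the metric $z$.

## 3 Design for optimality and for both objectives

For completeness, we condense the arguments of [1] for the rest of Table 1.

**Proposition 6** ([1, Theorem 11 and Corollary 14]). *For every $\mathcal F$, the dimensionalities in the last two columns of Table 1 suffice. Those marked $\dagger$ are necessary when $\mathcal F$ has non-empty relative interior.*

*Proof.* Call $S$ *strict* if, for distinct $f'\ge f$ in $\mathcal F$, we have $S(f')\ge S(f)$ and $S(f')\ne S(f)$. A strict score sends non-maximal points to non-maximal points, so it satisfies optimality. The sum of all metrics is strict and monotone, which gives the two entries equal to $1$.

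A monotone score that is injective on $\mathcal F$ is also strict. By (1), selecting $r$ coordinates whose rows in $Z$ are independent gives such a score.

Finally, improvement implies injectivity, since $S(f')=S(f)$ forces $f'\ge f$ and $f\ge f'$. So the Res-CS and Res-LM designs of Theorem 2 meet both objectives, and the latter is allowed under Res-L. Necessity follows from Theorem 3. ∎

## 4 Computing the matrix ranks

Let $\mathcal H=\mathcal K_Z\cap(-\mathcal K_Z)$ be the largest subspace in $\mathcal K_Z$, and let $\ell=\dim\mathcal H$. Put $\delta=0$ if $\ell=0$, and $\delta=1$ otherwise. Let $U$ be any inclusion-minimal set of rows of $Z$ that generates $\mathcal K_Z$, and put $E=U\setminus\mathcal H$. Let $s$ be the least number of rows of $Z$ that generate $\mathcal H$.

The following formulas restate the results of [1, Section 5] for $Z$. We prove them in Appendix A.1.

**Theorem 7.** *For every $Z\in\mathbb R^{d\times r}$ of rank $r$, we have $s\le2\ell$ and*

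$$\mathsf{CSR}(Z)=|E|+s,\qquad \mathsf{CGR}(Z)=|E|+\ell+\delta,\qquad \mathsf{CR}(Z)=r+\delta .$$

**Algorithm 1: Finding $V$ that attains a rank.**

- **ConeRank.** Look for $p$ with $zp\ge1$ for every nonzero row $z$ of $Z$. If there is none, return $I_r$ with the extra row $-\mathbf 1^\top$. Otherwise return $(I_r+tp\mathbf 1^\top)^{-1}$, where $t\ge\max_{i,j}|Z_{ij}|$ and $1+t\mathbf 1^\top p\ne0$.
- **ConeGeneratingRank.** Find $U$ by scanning the rows once, deleting each row generated by the others still present. Find the rows $z$ in $\mathcal H$ by testing whether $-z\in\mathcal K_Z$. Return $E$, a basis of $\mathcal H$ chosen from those rows, and, if $\ell>0$, the negative of the sum of that basis.
- **ConeSubsetRank.** Find $E$ and the rows in $\mathcal H$ in the same way. Search subsets of the latter by increasing size until one generates $\mathcal H$. Return it together with $E$.

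**Corollary 8.** *Algorithm 1 attains the three ranks. Besides linear algebra, it solves one linear program for $\mathsf{CR}$, at most $2d$ for $\mathsf{CGR}$, and at most $2d+(d+1)^{2\ell}$ for $\mathsf{CSR}$.*

We prove this in Appendix A.2. For rational $Z$, the first two procedures therefore take polynomial time. The bound for the third is polynomial only for fixed $\ell$, as is the bound in [1, Appendix B].

## 5 Conclusion

When the metrics have non-empty relative interior, the minimal design theorem comes down to the invertibility of one matrix of witnesses. The same lemma then gives formulas for the ranks. As in [1], the Res-CS entry for optimality and the Res-L entry for both objectives are proved only as upper bounds.

## Appendix A. Omitted proofs

### A.1 Formulas for the ranks

*Proof of Theorem 7.* Write $\mathcal K=\mathcal K_Z$. We begin with three observations.

**(a)** *If $V$ generates $\mathcal K$, then $V\cap\mathcal H$ generates $\mathcal H$.* If $x,y\in\mathcal K$ and $x+y\in\mathcal H$, then $-x=y-(x+y)\in\mathcal K$, so $x\in\mathcal H$. Hence a positive combination of members of $V$ that lies in $\mathcal H$ uses only members of $\mathcal H$.

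**(b)** *The least number of vectors generating a subspace of dimension $m>0$ is $m+1$.* A basis together with the negative of its sum generates the negative of each basis vector, and hence the subspace. A generating set of size at most $m$ would be a basis, and the cone of a basis contains no line.

**(c)** *There is $p$ with $Zp\ge0$ and $zp>0$ for every row $z$ of $Z$ outside $\mathcal H$.* For such a row, $-z\notin\mathcal K$, so Lemma 4 gives $c$ with $Zc\ge0$ and $zc>0$. Let $p$ be the sum of these vectors.

**ConeRank.** If $\mathcal K\subseteq\mathcal K_V$, then $V$ has rank $r$. If it has exactly $r$ rows, then $\mathcal K_V$ contains no line, so $\ell=0$. Thus $\mathsf{CR}(Z)\ge r+\delta$. By (b), $r+1$ rows always suffice.

If $\ell=0$, rescale $p$ so that $zp\ge1$ for every nonzero row $z$. Put $Q=I_r+tp\mathbf 1^\top$, with $t$ as in Algorithm 1. Then

$$\det Q=1+t\mathbf 1^\top p\ne0,\qquad ZQ=Z+t(Zp)\mathbf 1^\top\ge0 .$$

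Since $Z=(ZQ)Q^{-1}$, the $r$ rows of $Q^{-1}$ suffice.

**ConeGeneratingRank and ConeSubsetRank.** The set $E$ together with any generating set of $\mathcal H$ generates $\mathcal K$. This gives both upper bounds. By (a) and (b), the lower bounds follow once we show that every generating set $V$ of $\mathcal K$ has at least $|E|$ members outside $\mathcal H$.

Fix $u\in E$. By minimality of $U$ and Lemma 4, there is $c$ with $uc<0$ and $u'c\ge0$ for all other $u'\in U$. As $up>0$, we can scale $c$ by a positive number so that $x_u=p+c$ satisfies $ux_u=0$. Then $x_u$ pairs nonnegatively with $\mathcal K$, vanishes on $\mathcal H$, and pairs positively with $E\setminus\{u\}$.

Write $u$ as a positive combination of members of $V$. All of them vanish at $x_u$, and at least one, say $v_u$, lies outside $\mathcal H$. Now expand $v_u$ as a nonnegative combination of $U$. Since $v_ux_u=0$, no member of $E\setminus\{u\}$ occurs, so $v_u=au+h$ with $a>0$ and $h\in\mathcal H$. For $u'\in E\setminus\{u\}$, it follows that

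$$v_ux_{u'}>0=v_{u'}x_{u'}.$$

The $|E|$ vectors $v_u$ are therefore distinct.

**The bound on $s$.** By (a), the rows of $Z$ in $\mathcal H$ generate $\mathcal H$. Choose a basis of $\mathcal H$ among them. The negative of its sum is a nonnegative combination of the rows in $\mathcal H$, and hence, by Lemma 4, of at most $\ell$ of them. These rows and the basis generate $\mathcal H$, as in (b). ∎

### A.2 Correctness of the algorithm

*Proof of Corollary 8.* If $\ell=0$, the program for $p$ is feasible by (c). Conversely, any feasible $p$ gives a valid matrix $Q^{-1}$ with $r$ rows, which forces $\ell=0$. So the first procedure returns a valid matrix with $r+\delta$ rows.

Each cone membership test is one linear program. Deletions preserve the generated cone. A retained row is not generated by the other rows present at that time, and later deletions cannot change this. Hence one scan, with $d$ tests, finds a minimal $U$. Another $d$ tests find the rows in $\mathcal H$, and these span $\mathcal H$ by (a).

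A finite set $T\subseteq\mathcal H$ generates $\mathcal H$ exactly when it spans $\mathcal H$ and generates $-\sum_{v\in T}v$, because the latter condition puts the negative of each member in the cone of $T$. So each subset in the search costs one linear program. Since $s\le2\ell$, at most $(d+1)^{2\ell}$ subsets are examined. The outputs generate $\mathcal K$ and have the sizes given in Theorem 7. ∎
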